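# Controllability scores under single-edge weakening: worst-case universality and reference-independent bounds under random errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volumetric controllability score (VCS) and the average-energy controllability score (AECS) of a Hurwitz network are locally Lipschitz in the system matrix, with constants that depend on the reference matrix. We study how these scores move while one edge is weakened to zero. We first show that, in acyclic networks with unit leakage and bounded, finely tuned nonnegative weights, the relative score differences of designated node pairs can approximate any feedforward saturation circuit. For either score, two nodes can therefore exchange ranks $2^k$ times in a network of size polynomial in $k$, and certifying a ranking against one uncertain edge is coNP-hard. We then consider independent log-normal errors of size $\sigma$ in the units of the $n$ nodes. For every network, the Hurwitz part of the VCS path has expected length $O\big(n^{3/4}\sqrt{(n+1/\sigma)\log n}\big)$, regardless of the weights and the stability margin. The exponent $1/2$ of $1/\sigma$ is optimal among bounds polynomial in $n$. For the AECS, we prove a weaker reference-independent bound, on sums of squared increments.

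## I. Introduction

Controllability scores rank the nodes of a linear network $\dot x=Ax$ by the share of an input budget that each receives in an optimal allocation [2]. The VCS optimizes the determinant of the controllability Gramian, and the AECS optimizes the trace of its inverse. Edge weights are rarely known exactly, so such a ranking is useful only if its dependence on them is understood [3].

Yamada and Sato [1] proved that both scores satisfy a robustness bound with a constant $K_A^{\mathrm{CS}}$ depending on the reference matrix. They also computed the derivative $d$ of the scores under the weakening of one edge and proposed $\|d\|_2$ as the importance of that edge. In their experiments, $d$ predicts small changes well, while its relative error at full deletion reaches 650%.

This raises two questions. What can the scores do between the reference matrix and the deletion of the edge? Is there a robustness guarantee that does not depend on the reference matrix? Our contributions are the following.

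1. We prove that single-edge weakening is universal. Relative differences of VCS or AECS values can follow any saturation circuit, in a positive acyclic network of polynomial size whose eigenvalues all equal $-1$.

2. We deduce that rankings can reverse exponentially often in the size of the circuit. Deciding whether a ranking survives the uncertainty of a single edge is coNP-hard.

3. We bound the expected length of the VCS path under log-normal errors in the node units by a function of $n$ and $\sigma$ alone, with the optimal exponent in $\sigma$. The path may run up to the boundary of stability.

4. We bound the expected sum of squared AECS increments in the same model. Both bounds transfer to independent log-normal errors in the edge weights. In particular, on the event of stability, the expected VCS importance of any edge is polynomial in $n$ and $1/\sigma$.

Section II fixes the setting. Section III contains contributions 1) and 2), and Section IV contains contributions 3) and 4). Section V concludes. The longer proofs are in Appendices A–F.

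*Notation:* We write $\mathbf 1$ for the all-ones vector, $e_i$ for a coordinate vector, $E_{rs}=e_re_s^\top$, and $\Delta$ for the probability simplex in $\mathbb R^n$, $n\ge2$. The Frobenius norm is $\|\cdot\|_{\mathrm F}$, the smallest singular value is $\sigma_{\min}$, and $\preceq$ is the semidefinite order. The letter $C$ denotes absolute constants that may change from line to line.

## II. Preliminaries and problem formulation

### A. Infinite-horizon controllability scores

For a Hurwitz matrix $A$ and $q\in\mathbb R^n$, let $W_A(q)=\sum_iq_iW_i(A)$ solve
$$AW+WA^\top+\operatorname{diag}(q)=0. \tag{1}$$
For $q\geq 0$, set $f_{\mathrm V}(q,A)=-\log\det W_A(q)$ and $f_{\mathrm A}(q,A)=\operatorname{tr}W_A(q)^{-1}$, with value $+\infty$ at singular Gramians. For $\mathrm{CS}\in\{\mathrm V,\mathrm A\}$, the score $p^{\mathrm{CS}}(A)$ minimizes $f_{\mathrm{CS}}(\cdot,A)$ over $\Delta$. It is unchanged when $A$ is multiplied by a positive number.

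We use two known facts. The minimizer exists and is unique [2, Sec. III]. It is locally Lipschitz on the set of Hurwitz matrices [1, Lem. 2].

It is convenient to replace the budget by a linear cost:
$$q^{\mathrm{CS}}(A)=\arg\min_{q\ge0}\{f_{\mathrm{CS}}(q,A)+\mathbf 1^\top q\}. \tag{2}$$
Write $q=q^{\mathrm{CS}}(A)$ and $R=W_A(q)^{-1}$. By homogeneity, $p^{\mathrm{CS}}(A)=q/\mathbf 1^\top q$, where $\mathbf 1^\top q=n$ for the VCS and $\mathbf 1^\top q=\operatorname{tr}R$ for the AECS. The optimality conditions for the VCS are
$$\operatorname{tr}(RW_i)\le1,\quad\text{with equality if }q_i>0. \tag{3}$$

### B. Edge weakening and random errors

The entry $A_{rs}$, $r\ne s$, is the weight of the edge $s\to r$. We consider lines
$$A(\theta)=A+\theta D,\qquad \Theta=\{\theta\in\mathbb R:A(\theta)\text{ is Hurwitz}\}.$$
*Weakening* the edge $s\to r$ means taking $D=-A_{rs}E_{rs}$. The right derivative of $p^{\mathrm{CS}}(A(\theta))$ at $\theta=0$ is then the response vector $d^{\mathrm{CS}}_{rs}(A)$ of [1, Thm. 2]. This direction has rank one, as does the Laplacian-preserving direction of [1, Ex. 2].

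For $t\in\mathbb R^n$ and $T=\operatorname{diag}(t)$, define $A^{[t]}=e^{-T/2}Ae^{T/2}$. This models an error in the unit in which each node is measured. It multiplies $A_{rs}$ by $e^{(t_s-t_r)/2}$ and preserves the graph, the signs and the spectrum. By (1),
$$W_{A^{[t]}}(q)=e^{-T/2}W_A(e^Tq)e^{-T/2}. \tag{4}$$

## III. Worst-case behavior under single-edge weakening

Let $\mathcal N$ be the class of matrices $\operatorname{Adj}^\top-I$, where $\operatorname{Adj}$ is the adjacency matrix of a directed acyclic graph with weights in $[0,6]$. These matrices are Metzler and have all eigenvalues equal to $-1$. Weakening an edge with $0\le\theta\le1$ stays in $\mathcal N$. In the constructions we use diagonal entries $-1/2$ and weights in $[0,3]$, and multiply by two at the end.

The first step embeds an optimal design problem in a network. Let $B\in\mathbb R^{N\times m}$ be entrywise nonnegative with rank $m<N$, and let the columns of $K$ form a basis of $\ker B^\top$. For $u\in\mathbb R^N_{\ge0}$, put $M(u)=K^\top\operatorname{diag}(u)K$ and
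$$J_{\mathrm V}(u)=-\log\det M(u)+\mathbf 1^\top u,\qquad J_{\mathrm A}(u)=\operatorname{tr}\big(M(u)^{-1}K^\top K\big)+\mathbf 1^\top u.$$
A change of the basis $K$ alters these functions at most by a constant.

A *$(B,\Gamma)$-network* consists of $N$ terminal nodes and $m$ disjoint directed paths. The weights on each path are positive and have product at least $\Gamma$. The last node of path $e$ feeds terminal $v$ with weight $B_{ve}$. All diagonal entries are $-1/2$.

**Lemma 1 (Realization of design problems).** *For a $(B,\Gamma)$-network with $n$ nodes and either criterion, $\mathbf 1^\top q^{\mathrm{CS}}\le n$. The terminal part $u$ of $q^{\mathrm{CS}}$ satisfies*
$$J_{\mathrm{CS}}(u)\le\min J_{\mathrm{CS}}+\frac{3n^3}{\sigma_{\min}(B)^2\,\Gamma^2}.$$

*Proof:* See Appendix A. ∎

Let $\operatorname{sat}$ be the projection of $\mathbb R$ onto $[-1,1]$. A *saturation circuit* is a list of functions of $\theta\in[0,1]$,
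$$x_1=2\theta-1,\qquad x_j=\operatorname{sat}\Big(b_j+\sum_{i=1}^{j-1}a_{ji}x_i\Big),\quad 2\le j\le k,$$
with rational coefficients.

**Theorem 1 (Universality of single-edge weakening).** *Given a criterion, a saturation circuit and a rational $\eta\in(0,1)$, one can construct in polynomial time a rational $n\times n$ matrix $A\in\mathcal N$, an edge, and node pairs $(j^+,j^-)$ with the following property. For every weakening $\theta\in[0,1]$ of that edge, $p=p^{\mathrm{CS}}(A(\theta))$ satisfies*
$$p_{j^+}+p_{j^-}\ge\frac1{2n},\qquad\left|\frac{p_{j^+}-p_{j^-}}{p_{j^+}+p_{j^-}}-x_j(\theta)\right|\le\eta,\qquad j=1,\dots,k. \tag{5}$$

*Proof:* See Appendix B. ∎

**Corollary 1 (Rank reversals and hardness).** *The following hold for either criterion.*

1. *Any finite family of continuous functions $[0,1]\to[-1,1]$ can be approximated simultaneously and uniformly by the ratios in (5).*
2. *For every $k$, some matrix in $\mathcal N$ with polynomially many nodes in $k$ has two nodes that exchange ranks at least $2^k$ times while one edge is weakened. Their scores differ by at least $1/(4n)$ at each of the alternating points.*
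3. *Given a rational $A\in\mathcal N$, one edge and two nodes, it is coNP-hard to decide whether the first node stays above the second for all $\theta\in[0,1]$. This remains true under the promise that its lead is at least $1/(4n)$ at $\theta=0$, and either always stays that large or somewhere falls to $-1/(4n)$.*

*Proof:* Circuits can use $\operatorname{cl}(z)=(1+\operatorname{sat}(2z-1))/2$, the projection onto $[0,1]$. A piecewise linear interpolant on the grid $i/L$ is an affine function of the ramps $\operatorname{cl}(L\theta-i)$. This proves 1).

The tent map is $\operatorname{cl}(2z)-\operatorname{cl}(2z-1)$. Its $k$th iterate $o(\theta)$ equals $0$ and $1$ alternately at the points $i2^{-k}$. Theorem 1 with last gate $1-2o$ and $\eta=1/2$ proves 2).

For 3), take a 3-CNF formula with $m$ clauses that the all-false assignment does not satisfy. Put
$$z_1=\theta,\qquad\beta_j=\operatorname{cl}(3z_j-1),\qquad z_{j+1}=\operatorname{cl}(3z_j-2\beta_j).$$
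Give the positive and negative literals of variable $j$ the values $\operatorname{cl}(2\beta_j-1)$ and $\operatorname{cl}(1-2\beta_j)$. The value of a clause is $\operatorname{cl}$ of the sum of its literals. Let $o(\theta)$ be $\operatorname{cl}$ applied to the sum of the clause values minus $(m-1)$.

At $\theta=\sum_j2\alpha_j3^{-j}$ with $\alpha_j\in\{0,1\}$, we have $\beta=\alpha$, and $o(\theta)$ is the truth value of the formula at $\alpha$. Conversely, if $o(\theta)>0$ for some $\theta$, then every clause has a literal of positive value. Setting variable $j$ to true exactly when $\beta_j>1/2$ then satisfies the formula.

Thus $o(0)=0$, and $o$ attains $1$ if the formula is satisfiable and vanishes identically otherwise. Apply Theorem 1 as in 2). ∎

In 2), a change of at most $6\cdot2^{-k}$ in one weight changes some score by at least $1/(4n)$. Hence the constant $K_A^{\mathrm{CS}}$ of [1, Thm. 1] has no polynomial bound even on $\mathcal N$. The constructions use weights with polynomially many bits, and the weakened edge has an exponentially small weight.

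**Remark 1 (Relation to parametric optimization).** Sato [4] identified the VCS and AECS as D- and A-optimal designs. Lemma 1 is an approximate converse for positive networks. Exponentially long solution paths are known for linear programs [5], [6], support vector machines [7] and the Lasso [8]. Disser and Skutella [9] proved NP-hardness of deciding whether a parametric linear program ever uses a given variable. Those constructions choose the constraints or the data directly. Here the feasible set is always the simplex, and all data must come from (1). The use of iterated tent maps is standard for neural networks [10].

## IV. Reference-independent robustness under random errors

### A. Length of the VCS path

The distance that the VCS travels along the Hurwitz part of a line, with unit errors $t$, is
$$\mathcal L(t)=\int_\Theta\big\|\partial_\theta\,p^{\mathrm V}(A(\theta)^{[t]})\big\|_2\,d\theta .$$
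To bound it, we replace estimates of conditioning by an estimate of algebraic degree. Let $\delta(A)=\det(-A\otimes I-I\otimes A)$, which is positive for Hurwitz $A$.

**Lemma 2 (Degree of the Gramian determinant).** *The function $\delta(A)\det W_A(q)$ is a polynomial in $(A,q)$. If $D$ has rank one, then both $\delta(A(\theta))$ and $\delta(A(\theta))\det W_{A(\theta)}(q)$ have degree at most $2n$ in $\theta$.*

*Proof:* See Appendix C. ∎

**Theorem 2 (Expected length of the VCS path).** *Let $A\in\mathbb R^{n\times n}$ be arbitrary, let $D$ have rank one, and let $t\sim N(0,\sigma^2I)$ with $\sigma>0$. Then*
$$\mathbb E\,\mathcal L(t)\le C\,n^{3/4}\sqrt{(n+\sigma^{-1})\log n}.$$

*Proof:* See Appendix D. ∎

The bound involves no norm of $A$, no stability margin and no eigenvalue of a Gramian. Since $A^{[t]}$ is similar to $A$, the errors do not create a stability margin either.

**Theorem 3 (Optimality of the exponent).** *For every sufficiently small $\sigma>0$, there are a matrix in $\mathcal N$ with $O(\log^3(1/\sigma))$ nodes and an edge whose weakening path satisfies, for $t\sim N(0,\sigma^2I)$,*
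$$\mathbb E\,\mathcal L(t)\ge\sigma^{-1/2}\big/\log^C(1/\sigma).$$
*In particular, no general bound $O(n^a\sigma^{-b})$ holds with $b<1/2$.*

*Proof:* See Appendix E. ∎

**Remark 2 (Relation to smoothed analysis).** Theorem 2 is a smoothed bound in the sense of Spielman and Teng [11]. Li and Singer [12] obtained such a bound for the Lasso path. The exponent $1/2$ also occurs for the simplex method [13], [14], where the perimeter of a polygon is balanced against its exterior angles. Appendix D uses a related balance between the length and the turning of a polynomial curve. Those works perturb all entries of normalized data. In Theorem 2, the data are not normalized, the parameter enters rationally, and only $n$ numbers are random.

### B. Increments of the AECS

The proof of Theorem 2 uses the fact that the VCS maximizes a polynomial. For the AECS, we obtain the following weaker statement.

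**Theorem 4 (Squared increments of the AECS).** *Let $A,D\in\mathbb R^{n\times n}$, and fix any points $\theta_0<\dots<\theta_L$ in $\Theta$. If $t\sim N(0,\sigma^2I)$ with $0<\sigma\le1$, then*
$$\mathbb E\sum_{j=1}^L\big\|p^{\mathrm A}(A(\theta_j)^{[t]})-p^{\mathrm A}(A(\theta_{j-1})^{[t]})\big\|_2^2\le\frac{n^C}{\sigma}.$$

*Proof:* See Appendix F. ∎

The bound is independent of $L$. Thus, for either score and any fixed grid, the expected number of increments of size at least $1/(4n)$ is polynomial in $n$ and $1/\sigma$.

### C. Edge importance under independent weight errors

**Corollary 2 (Expected edge importance).** *Let $A\in\mathbb R^{n\times n}$ and $0<\sigma\le1$. Form $\widehat A$ by multiplying each off-diagonal entry $A_{ij}$ by $e^{\sigma g_{ij}}$, with independent standard Gaussians $g_{ij}$. For every edge $s\to r$,*
$$\mathbb E\Big[\|d^{\mathrm V}_{rs}(\widehat A)\|_2\ ;\ \widehat A\text{ Hurwitz}\Big]\le C\,n^{5/4}\sqrt{\log n}\;\sigma^{-3/2}.$$
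*If $\widehat A(h)$ results from weakening this edge by $h\in(0,1/2]$, then*
$$\mathbb E\Big[\|p^{\mathrm A}(\widehat A(h))-p^{\mathrm A}(\widehat A)\|_2^2\ ;\ \widehat A,\widehat A(h)\text{ Hurwitz}\Big]\le n^Ch/\sigma^2 .$$
*Here $\mathbb E[X;\mathcal H]$ is the integral of $X$ over the event $\mathcal H$.*

*Proof:* Let $t\sim N(0,\sigma^2I/n)$. Since $\sum_{i\ne j}(t_j-t_i)^2\le2n\|t\|_2^2$, the vector $((t_j-t_i)/2)_{i\ne j}$ has covariance at most $\sigma^2I/2$. Hence $\sigma g$ is distributed as a sum of three independent terms: this vector, a variable $\zeta\sim N(0,\sigma^2/2)$ in position $(r,s)$, and a Gaussian remainder.

Condition on the remainder and absorb it into $A$. Then $\widehat A=A(1-e^\zeta)^{[t]}$ on the weakening line of $s\to r$. Almost surely on the event of stability, the response vector is minus the derivative of the score in $\zeta$. The density of $\zeta$ is at most $1/\sigma$, so the first expectation is at most $\mathbb E\mathcal L(t)/\sigma$. Theorem 2, with $\sigma/\sqrt n$ in place of $\sigma$, gives the first bound.

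Weakening by $h$ decreases $\zeta$ by $h'=-\log(1-h)\le2h$. Bound the density as before, and write the integral over $\zeta$ as an integral over $\zeta_0\in[0,h']$ of sums over the grid $\zeta_0+h'\mathbb Z$. Theorem 4 bounds the expectation of each sum. ∎

## V. Conclusion

The weakening of one edge can produce essentially arbitrary changes in the relative scores of designated nodes, even in positive acyclic networks. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time test decides for all such networks whether a ranking survives that weakening. Random errors limit this behavior in every network. The expected length of the VCS path and the expected VCS edge importance then have bounds depending only on the number of nodes and the error level.

We have not determined the optimal power of $n$ in Theorem 2. It also remains open whether the AECS path has polynomial expected length, since Theorem 4 controls only squared increments.

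## Appendix A: Proof of Lemma 1

Write $q=q^{\mathrm{CS}}(A)$, $W=W_A(q)$ and $R=W^{-1}$.

### A. Bounds on the allocation

Multiplying (1) at $q=\mathbf 1$ by $W_A(\mathbf 1)^{-1}$ and taking traces gives $\operatorname{tr}W_A(\mathbf 1)^{-1}=-2\operatorname{tr}A=n$. For the AECS, comparison with $\mathbf 1$ in (2) therefore gives $\mathbf 1^\top q=\operatorname{tr}R\le n$. For the VCS, $\mathbf 1^\top q=n$.

The first node $i$ of a path has no incoming edge, so $W_{ii}=q_i$ and $(W_i)_{ii}=1$. For the VCS, (3) implies $W_i\preceq W$, and hence $q_i\ge1$. For the AECS, $1/q_i\le R_{ii}\le n$. In both cases $q_i\ge1/n$.

### B. Elimination of the paths

Keep the allocation on the paths at its optimal value. Let the terminal allocation $u$ vary in $[0,n]^N$, and put $U=\operatorname{diag}(u)$.

The Gramian is the stationary covariance of the system driven by independent white noises with the allocated intensities. Let $z_e$ be the stationary solution of $\dot z_e=-z_e/2+(\text{last state of path }e)$. The terminal state is $Bz$ plus an independent vector with covariance $U$.

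Regress $z_e$ on the states of path $e$, with coefficient vector $\beta_e$ and residual variance $s_e$. Different paths are independent. With $\Sigma=\operatorname{diag}(s_e)$ and $S=B\Sigma B^\top+U$, block inversion gives, up to terms independent of $u$,
$$f_{\mathrm V}=-\log\det S,\qquad f_{\mathrm A}=\operatorname{tr}S^{-1}+\sum_e\|\beta_e\|_2^2\,(B^\top S^{-1}B)_{ee}. \tag{6}$$

Suppose path $e$ has $\ell$ nodes and weight product $\Gamma_e\ge\Gamma$. An impulse at its first node produces responses proportional to $\tau^je^{-\tau/2}$, $0\le j<\ell$, on the path. It produces the response $\Gamma_e\tau^\ell e^{-\tau/2}/\ell!$ at $z_e$.

The Laguerre polynomials are orthonormal for the weight $e^{-\tau}$ and have leading coefficients $\pm1/\ell!$. Hence the last response has $L^2$ distance $\Gamma_e$ from the span of the others. It follows that $s_e\ge\Gamma^2/n$, and
$$\vartheta:=\frac1{\sigma_{\min}(B)^2\min_es_e}\le\frac n{\sigma_{\min}(B)^2\Gamma^2}.$$

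### C. Comparison of the objectives

Take $K$ with orthonormal columns and complete it to an orthogonal matrix $[O\ K]$. Put $\widetilde B=O^\top B$ and $M=M(u)=K^\top SK$. Then $S\succ0$ exactly when $M\succ0$.

The Schur complement of $M$ in $S$ is $S_1=\widetilde B\Sigma\widetilde B^\top+U_1$, where $0\preceq U_1\preceq nI$. Therefore
$$\vartheta^{-1}I\preceq\widetilde B\Sigma\widetilde B^\top\preceq S_1\preceq(1+n\vartheta)\widetilde B\Sigma\widetilde B^\top. \tag{7}$$

Let $u^*$ minimize $J_{\mathrm{CS}}$. By homogeneity and comparison with $\mathbf 1$, we have $\mathbf 1^\top u^*\le n$, and for the AECS also $\operatorname{tr}M(u^*)^{-1}\le n$. We compare the optimal terminal allocation with $u^*$ in (2).

For the VCS, $\det S=\det M\det S_1$. By (7), $\log\det S_1$ varies by at most $n^2\vartheta$, which proves the claim.

For the AECS, put $V=O-KM^{-1}K^\top UO$. Then
$$S^{-1}=KM^{-1}K^\top+VS_1^{-1}V^\top,\qquad B^\top S^{-1}B=\widetilde B^\top S_1^{-1}\widetilde B.$$
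Since $U^2\preceq nU$, we have $\|V\|_{\mathrm F}^2\le n+n\operatorname{tr}M^{-1}$. Thus
$$0\le\operatorname{tr}S^{-1}-\operatorname{tr}M^{-1}\le\vartheta(n+n\operatorname{tr}M^{-1}).$$
At the optimal allocation, the sum in (6) is at most $\operatorname{tr}R\le n$. By (7), passing to $u^*$ multiplies it by at most $1+n\vartheta$. The total error is at most $\vartheta(n+2n^2)\le3n^2\vartheta$. ∎

## Appendix B: Proof of Theorem 1

We encode the circuit in a quadratic program on a cube. We then obtain that program as the second-order term of a design problem.

### A. A quadratic program for the circuit

For $y\in[-1,1]^k$ and $0<\omega<1$, let
$$\Psi_\theta(y)=(y_1-2\theta+1)^2+\sum_{j=2}^k\omega^{2j-2}\sum_{i=1}^{j-1}\big(y_j-(j-1)a_{ji}y_i-b_j\big)^2 .$$
Let $\Lambda$ be a bound on this expression with $\omega=1$, over the cube and over $\theta\in[0,1]$. Suppose that
$$\Psi_\theta(y)\le\min\Psi_\theta+\omega^{2k}. \tag{8}$$

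Set $\hat y_1=2\theta-1$ and $\hat y_j=\operatorname{sat}(b_j+\sum_{i<j}a_{ji}y_i)$. The number $\hat y_j$ minimizes the $j$th group of squares over $y_j\in[-1,1]$. Replacing only $y_j$ by $\hat y_j$ lowers that group by at least $\omega^{2j-2}(y_j-\hat y_j)^2$. It leaves earlier groups unchanged and raises later groups by at most $\Lambda\omega^{2j}$.

Hence $|y_j-\hat y_j|\le\omega\sqrt{\Lambda+1}$. By induction,
$$|y_j-x_j(\theta)|\le\big(1+\max_{i,l}|a_{li}|\big)^k\,\omega\sqrt{\Lambda+1}.$$
Choose a rational $\omega$ with polynomially many bits that makes this at most $\eta$.

Add a dummy coordinate $y_0$, and index vectors and matrices by $0,\dots,k$. Define $Z$ by
$$Z_{01}=1,\qquad Z_{ij}=\omega^{j-1},\quad Z_{ji}=-\omega^{j-1}(j-1)a_{ji}\quad(1\le i<j\le k),$$
with all other entries zero. With $Y=\operatorname{diag}(y)$,
$$\Psi_\theta(y)=\tfrac12\|ZY+YZ^\top\|_{\mathrm F}^2+2c(\theta)^\top y+\text{const}(\theta). \tag{9}$$
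Here $c(\theta)=c+2(1-\theta)e_1$ for a fixed rational vector $c$ with $c_0=0$.

### B. The network

Let $\chi=1$ for the VCS and $\chi=2$ for the AECS. Let
$$P=[\,e_0,\ \mathbf 1+e_1,\ \dots,\ \mathbf 1+e_k\,]. \tag{10}$$
Direct inversion shows that the entries of $P^{-1}$ lie in $[-1,1]$ and that $(P^{-1})_{01}=-1/(k+1)$. For small $\varepsilon>0$, put
$$G_0=\varepsilon Z+\chi\varepsilon^2\operatorname{diag}(c),\qquad w=4(k+1)\chi\varepsilon^2(1-\theta),$$
$$B=\begin{bmatrix}B_+\\B_-\end{bmatrix}=\begin{bmatrix}(I+G_0)P\\(I-G_0)P+wE_{10}\end{bmatrix}.$$
Row $j$ of $B_\pm$ belongs to the terminal $j^\pm$. Below, all constants in $O(\cdot)$, and the required size of $1/\varepsilon$, are bounded by fixed polynomials in $k$, $\|Z\|_{\mathrm F}$ and $\|c\|_2$, uniformly in $\theta$.

Since $G_0e_0=0$, column $0$ of $B$ is $(e_0;\,e_0+we_1)$. All entries in the other columns are within $O(\varepsilon)$ of $1$ or $2$. Thus $B$ has entries in $[0,3]$. Varying $\theta$ is exactly the weakening of the edge from path $0$ to terminal $1^-$. Also $\sigma_{\min}(B)^{-1}=O(1)$.

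Define $G=(B_+-B_-)(B_++B_-)^{-1}$. Then $G=G_0-\frac w2E_{10}P^{-1}+O(\varepsilon^3)$, so
$$G=\varepsilon Z+\varepsilon^2G_2+O(\varepsilon^3),\qquad G_2=O(1),\qquad (G_2)_{jj}=\chi\,c_j(\theta).$$
We may take $K^\top=[\,I-G,\ -I-G\,]$, because this matrix has full row rank and annihilates $B$.

Write $u_{j^\pm}=v_j(1\pm y_j)/2$ with $v\ge0$ and $y\in[-1,1]^{k+1}$. Put $V=\operatorname{diag}(v)$. Then
$$M(u)=V-GVY-YVG^\top+GVG^\top,\qquad K^\top K=2(I+GG^\top). \tag{11}$$

Use paths whose edges all have weight $2$. By Lemma 1, a path length polynomial in $k$ and $\log(1/\varepsilon)$ ensures that the terminal part of $q^{\mathrm{CS}}$ satisfies
$$J_{\mathrm{CS}}(u)\le\min J_{\mathrm{CS}}+\varepsilon^3\quad\text{for all }\theta\in[0,1]. \tag{12}$$

### C. Expansion of the design objective

By (11), $\mathbf 1^\top u=(1+O(\varepsilon))\operatorname{tr}M$. Summing over the eigenvalues $\lambda$ of $M$, we obtain
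$$J_{\mathrm V}=\sum_\lambda\big((1+O(\varepsilon))\lambda-\log\lambda\big),\qquad J_{\mathrm A}=(1+O(\varepsilon))\sum_\lambda(\lambda+2/\lambda).$$
The scalar function in each case is coercive on $(0,\infty)$ and has a unique nondegenerate minimum at $\sqrt\chi$ when $\varepsilon=0$. Comparison with the allocation $(\sqrt\chi/2)\mathbf 1$ in (12) gives $M=\sqrt\chi I+O(\sqrt\varepsilon)$. Hence $v=\sqrt\chi\,\mathbf 1+O(\sqrt\varepsilon)$.

Fix this $v$ and let $y$ range over the cube. Expand the log determinant or the inverse in (11) about $V$. The term of order $\varepsilon$ vanishes, because $V$ is diagonal and $ZVY$ has zero diagonal. At $v=\sqrt\chi\,\mathbf 1$, the $y$-dependent part of the coefficient of $\varepsilon^2$ is
$$2c(\theta)^\top y+\tfrac12\|ZY+YZ^\top\|_{\mathrm F}^2\quad\text{for the VCS},$$
$$\sqrt2\,\big(4c(\theta)^\top y+\|ZY+YZ^\top\|_{\mathrm F}^2\big)\quad\text{for the AECS}.$$
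By (9),
$$J_{\mathrm{CS}}(u)=\text{const}(v,\theta,\varepsilon)+\chi^{3/2}\varepsilon^2\Psi_\theta(y)+O(\varepsilon^{5/2}).$$

Thus (12) implies $\Psi_\theta(y)\le\min\Psi_\theta+O(\sqrt\varepsilon)$. A rational $\varepsilon$ with polynomially many bits gives both (8) and $v_j\ge1/2$. The ratio in (5) is $y_j$, and $p_{j^+}+p_{j^-}=v_j/\mathbf 1^\top q\ge1/(2n)$. ∎

## Appendix C: Proof of Lemma 2

Work over $\mathbb C$, and let $X$ solve $AX+XA^\top+Q=0$ for a general matrix $Q$. By Cramer's rule, $\delta(A)\det X$ is a rational function whose denominator divides a power of $\delta$.

Near a matrix with simple eigenvalues, write $A=V\operatorname{diag}(\lambda)V^{-1}$ holomorphically. Then
$$\delta(A)=\prod_{a,b}(-\lambda_a-\lambda_b),\qquad\det X=(\det V)^2\det\left[\frac{(V^{-1}QV^{-\top})_{ab}}{-\lambda_a-\lambda_b}\right]_{a,b}.$$
Each term of the last determinant uses distinct ordered pairs $(a,b)$. Hence $\delta\det X$ is holomorphic near such a matrix.

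Matrices with simple eigenvalues are dense in $\{\delta=0\}$. Indeed, one can triangularize and perturb the diagonal while preserving one relation $\lambda_a+\lambda_b=0$. Therefore no irreducible factor of $\delta$ remains in the reduced denominator, and $\delta\det X$ is a polynomial.

Let $D=uv^\top$. The degree of $\delta(A(\theta))$ is at most the rank of $D\otimes I+I\otimes D$, which is at most $2n$.

The coefficients in $\theta$ of $\delta\det X$ are polynomials in $(A,u,v,Q)$, so it suffices to bound its degree for generic data. If $v^\top u\ne0$, a change of basis and a rescaling of $\theta$ give $D=E_{11}$. The operator $X\mapsto DX+XD^\top$ then multiplies the entries in the first row and column by $1$ or $2$, and it annihilates the remaining block.

The compression of the Lyapunov operator to that block is the Lyapunov operator of the corresponding submatrix of $A$. It is generically invertible. Block inversion shows that $X$ stays bounded as $\theta\to\infty$. Thus $\delta\det X=O(|\theta|^{2n})$. ∎

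## Appendix D: Proof of Theorem 2

We use two classical results.

- John's theorem [15] states that a symmetric convex body in $\mathbb R^m$ has a linear image lying between the Euclidean balls of radii $1$ and $\sqrt m$.
- Crofton's formula [16] states that the length of a curve on the unit sphere is $\pi$ times its mean number of intersections with a uniformly random hyperplane through the origin.

Crofton's formula implies that, for a nonzero polynomial map $z:\mathbb R\to\mathbb R^m$,
$$\text{the total variation of }z/\|z\|_2\text{ is at most }\pi\deg z. \tag{13}$$
To see this, divide out the real zeros of $z$. Each lowers the degree by at least one and accounts for a jump of at most $2$. Then count the roots of linear forms in the quotient.

We may assume that $\Theta\neq\emptyset$. We first treat $\sigma\le\sigma_0:=1/(n\sqrt{\log n})$.

### A. Two factors of the response

Put $\Pi(\theta,u)=\delta(A(\theta))\det W_{A(\theta)}(u)$ and $q(\theta,t)=n\,p^{\mathrm V}(A(\theta)^{[t]})$. By (4), $q(\theta,t)$ maximizes $\ell-\mathbf 1^\top q$ over $q\ge0$, where $\ell=\log\Pi(\theta,e^Tq)$.

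The map $q$ is locally Lipschitz, so it is differentiable almost everywhere on $\Theta\times\mathbb R^n$. Consider a point of differentiability. Let $H=-\nabla_{qq}^2\ell$ and $r=\partial_\theta\nabla_q\ell$.

In terms of the Gramians of $A(\theta)^{[t]}$, we have $z^\top Hz=\|R^{1/2}W(z)R^{1/2}\|_{\mathrm F}^2$. By (1), $W(z)=0$ forces $z=0$, so $H\succ0$. Let $G$ be the inverse of the principal submatrix of $H$ on the support of $q$, extended by zeros.

Components outside the support attain their minimum value $0$ and so have zero derivative. On the support, $\partial_{q_i}\ell=1$ holds throughout a neighborhood. Differentiating this identity, and using $\partial_{t_j}\ell=q_j\partial_{q_j}\ell$, gives
$$\partial_\theta q=Gr,\qquad\partial_tq=G-\operatorname{diag}(q).$$
Consequently,
$$\|\partial_\theta q\|_2^2\le\kappa\operatorname{tr}G,\qquad\kappa:=r^\top Gr=r^\top\partial_\theta q\ge0. \tag{14}$$

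We bound $\operatorname{tr}G$ by averaging over $t$. Since $q$ is bounded and $\partial_{t_i}q_i\ge-n$, Gaussian integration by parts is valid in each coordinate. For almost every $\theta$,
$$\mathbb E\operatorname{tr}G=n+\sigma^{-2}\,\mathbb E[t^\top q]\le n+n\sigma^{-2}\,\mathbb E\|t\|_\infty\le\frac{Cn\sqrt{\log n}}\sigma . \tag{15}$$

### B. Averaging over the path

By Lemma 2, the polynomials $\Pi(\cdot,u)$, $u\in\Delta$, span a space of dimension $m\le2n+1$. Apply John's theorem to the convex hull of these polynomials and their negatives. In the resulting coordinates,
$$\Pi(\theta,u)=\gamma(\theta)^\top\xi(u).$$
Here $\gamma$ is a polynomial map of degree at most $2n$, and $\xi$ is a homogeneous polynomial map of degree $n$. Since $\Pi\ge0$ on $\Theta\times\Delta$, the two ball inclusions give
$$\max_{u\in\Delta}\|\xi(u)\|_2\le\sqrt m,\qquad\max_{u\in\Delta}\gamma(\theta)^\top\xi(u)\ge\|\gamma(\theta)\|_2>0\quad(\theta\in\Theta).$$

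Let $y=\gamma/\|\gamma\|_2$ and $w=\|y'\|_2$, where a prime denotes $\partial_\theta$. These functions do not depend on $t$. The vector $y'$ is a positive multiple of $\|\gamma\|_2^2\gamma'-(\gamma^\top\gamma')\gamma$, a polynomial map of degree at most $6n$.

If this map vanishes identically, the maximizer is locally constant in $\theta$ and $\mathcal L=0$. Otherwise $w$ has finitely many zeros. By (13),
$$\int_\Theta w\,d\theta\le2\pi n,\qquad y'/w\text{ has total variation at most }6\pi n. \tag{16}$$

Put $\xi_t(\theta)=\xi(e^Tq(\theta,t)/n)$ and $b=e^{n\|t\|_\infty}$. The set $e^T\Delta$ meets every nonnegative ray at a point whose coordinate sum lies in $[e^{-\|t\|_\infty},e^{\|t\|_\infty}]$. Homogeneity and optimality therefore give
$$\|\xi_t\|_2\le b\sqrt m,\qquad y^\top\xi_t\ge1/b .$$

By stationarity, $y^\top\xi_t'/y^\top\xi_t=(\nabla_q\ell)^\top q'=\mathbf 1^\top q'=0$. Hence the mixed derivative in (14) equals
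$$\kappa=\frac{y'^\top\xi_t'}{y^\top\xi_t}-\frac{(y'^\top\xi_t)(y^\top\xi_t')}{(y^\top\xi_t)^2}=\frac{y'^\top\xi_t'}{y^\top\xi_t}.$$
In particular, $y'^\top\xi_t'\ge0$.

The finite endpoints of the components of $\Theta$ are zeros of $\delta(A(\theta))$. Thus there are at most $2n+1$ components. Integrate by parts on compact subintervals of each component and use (16). For almost every $t$,
$$\int_\Theta\frac\kappa w\,d\theta\le b\int_\Theta\Big(\frac{y'}w\Big)^{\!\top}\xi_t'\,d\theta\le b^2\sqrt m\,\big(2(2n+1)+6\pi n\big)\le Cn^{3/2}b^2 . \tag{17}$$

### C. Completion of the proof

Gaussian concentration and $\sigma\le\sigma_0$ give
$$\mathbb Eb^2\le\exp\big(2n\sigma\sqrt{2\log(2n)}+2n^2\sigma^2\big)\le C.$$
By the Cauchy–Schwarz inequality and (14)–(17),
$$n\,\mathbb E\mathcal L\le\Big(\int_\Theta w\;\mathbb E\operatorname{tr}G\,d\theta\Big)^{1/2}\Big(\mathbb E\int_\Theta\frac\kappa w\,d\theta\Big)^{1/2}\le C\,n^{7/4}(\log n)^{1/4}\sigma^{-1/2}.$$

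If $\sigma>\sigma_0$, write $t=t'+t''$ with independent Gaussian vectors and $t'\sim N(0,\sigma_0^2I)$. Condition on $t''$ and apply the preceding bound to $A^{[t'']}$ and the rank-one direction $D^{[t'']}$. This gives $\mathbb E\mathcal L\le Cn^{5/4}\sqrt{\log n}$. The two cases prove the theorem. ∎

## Appendix E: Proof of Theorem 3

We embed a deformed cube of the kind used in [5], [6] and keep track of its tolerance to errors. Throughout, $k$ is sufficiently large.

### A. A problem with many switches

Let $a=k/(2k+2)$. Use variables $y_0$ and $y_j^\pm$, $1\le j\le k$. Let $E$ have the corresponding columns $e_0$ and $e_j\pm ae_{j-1}$. With $P$ from (10), the matrix $F=PE$ is nonnegative, because $a<1/2$.

Put $\nu^0=P^\top\mathbf 1/(k+1)$. For $z\in[0,1]$, define prices and an objective by
$$\pi(z)=E^\top\nu^0-\varepsilon c,\qquad c_0=z,\quad c_j^\pm=\pm(a/2)^j,$$
$$I_z(y)=-\sum_{j=0}^k\log(Fy)_j+\pi(z)^\top y,\qquad y\geq0 .$$
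Only $\pi_0(z)=1/(k+1)-\varepsilon z$ depends on $z$. For $\varepsilon\le k^{-2}$, the other prices lie in $[1/2,2]$, and $\pi_k^+\ge1$.

Set $z_0=z$, $z_j=|1-2z_{j-1}|$ and $\nu_j=\nu_j^0-\varepsilon(a/2)^jz_j$. The reduced costs $\rho=\pi-E^\top\nu$ are
$$\rho_0=0,\qquad\rho_j^\pm=\varepsilon(a/2)^j\big(z_j\mp(1-2z_{j-1})\big)\ge0 .$$
For each $j\ge1$, at least one of $\rho_j^\pm$ vanishes.

Let $\lambda=P^{-\top}\nu$ and $b=P^{-1}(1/\lambda_j)_j$. Since $P\mathbf 1=(k+1)\mathbf 1$, we have $b=\mathbf 1$ at $\varepsilon=0$. Fix $\varepsilon=k^{-C}$ small enough that $\lambda>0$ and $\|b-\mathbf 1\|_\infty\le1-2a$ for all $z$.

Solve $Ey=b$ using one variable of zero reduced cost for each $j$. The back substitution $y_j=b_j\mp ay_{j+1}$ stays in $[0,2]$, so the solution is nonnegative. It makes every term vanish on the right side of
$$I_z(y)-\min I_z=\sum_j\big(\lambda_j(Fy)_j-1-\log(\lambda_j(Fy)_j)\big)+\rho^\top y. \tag{18}$$
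The two sides differ by a constant and the right side is nonnegative, so (18) holds for all $y\ge0$.

At the points $z=i2^{1-k}$, $0\le i\le2^{k-1}$, the value $z_{k-1}$ alternates between $0$ and $1$. Thus $\rho_k^+$ and $\rho_k^-$ alternately equal $2\varepsilon(a/2)^k\ge\varepsilon4^{-k}/2$. Suppose that at each of these points
$$I_z(y)\le\min I_z+\varepsilon4^{-k}/100. \tag{19}$$
By (18), the variable $y_k^\pm$ with positive reduced cost is at most $1/50$. Also $\lambda_j(Fy)_j=1+O(2^{-k})$ for all $j$, so $y_k^++y_k^-=(Ey)_k=1+o(1)$. Hence $\pi_k^+y_k^+$ alternates between values above $0.9$ and below $0.1$.

### B. Realization by a network

Take $k+1$ nonconstant columns $(H_{lj})$, $0\le j\le k$, of a Sylvester–Hadamard matrix of order $h=O(k)$. For each variable $i\ne0$, create a group of $h$ terminals whose rows in $K$ are
$$\Big(H_{lj}\sqrt{F_{ji}/\pi_i}\Big)_{j=0}^k,\qquad l=1,\dots,h.$$
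Call the resulting matrix $K_1$. Complete it to $K$ with one more terminal $v$, for the variable $y_0$, with row $e_0^\top/\sqrt{\pi_0(z)}$.

Write the total allocation of group $i$ as $\pi_iy_i$. The diagonal of $M(u)$ is then $Fy$. Hadamard's determinant inequality gives $J_{\mathrm V}(u)\ge I_z(y)$, with equality if $u$ is constant on each group. Thus the optimality gap of $y$ is at most that of $u$.

We now construct $B$. We have $K_1^\top\mathbf 1=0$, and $K_1^\top K_1$ is diagonal with entries bounded away from zero. Let $(o_i)$ be an orthonormal basis of $\ker K_1^\top\cap\mathbf 1^\perp$. Take the columns $\mathbf 1$ and $\mathbf 1+o_i$, with entry zero at $v$.

Next choose $\beta=k^{-C}$ and $x$ with $\|x\|_2\le1$ such that $K_1^\top x=-\beta e_0/\sqrt{\pi_0(0)}$. Add the column $\mathbf 1+x$, with entry $\beta(1-\theta)$ at $v$. All entries lie in $[0,2]$, and the columns form a basis of $\ker K^\top$ when
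$$\pi_0(z)=(1-\theta)^2\pi_0(0).$$
Weakening the only edge into $v$ therefore moves $z$ monotonically through $[0,1]$ before $\theta$ reaches $1/2$. On this range, $\sigma_{\min}(B)\ge k^{-C}$. Use paths with $2k$ edges of weight $2$, so that $n=O(k^3)$.

### C. Effect of the errors

If $\|t\|_\infty\le1$, the matrix $A(\theta)^{[t]}$ is a network of the same type. Its path products and $\sigma_{\min}(B)$ change by bounded factors. Each row of $K$ is multiplied by $e^{t_i/2}$ for the corresponding terminal $i$. Hence $J_{\mathrm V}$ changes uniformly by at most $(k+1)\|t\|_\infty$.

With probability at least $1/2$, we have $\|t\|_\infty\le2\sigma\sqrt n$. If $\sigma\le4^{-k}k^{-C}$, Lemma 1 then gives (19) at all grid points simultaneously. Between consecutive points, the total VCS of one group of $h$ nodes changes by at least $0.8/n$. Therefore
$$\mathbb E\mathcal L\ge\frac{0.4\cdot2^{k-1}}{n\sqrt h}.$$
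Choose the largest $k$ with $\sigma\le4^{-k}k^{-C}$. ∎

## Appendix F: Proof of Theorem 4

We first show that a normalized optimal value has polynomial variation in $\theta$. We then recover the score from the gradient of this value in $t$. Unless stated otherwise, Gramians are those of $A(\theta)$.

### A. Variation of normalized data

The entries of $W_i$ are rational in $\theta$, with a common denominator and degree at most $n^2$. Perform symmetric Gaussian elimination over $\mathbb R(\theta)$. A pivot that vanishes identically has a vanishing row, by semidefiniteness on $\Theta$, and is skipped. Outside a finite subset of $\Theta$, this gives Cholesky factorizations $W_i=L_iL_i^\top$ and $W(\mathbf 1)=FF^\top$. Put
$$V=F^{-1}[L_1\ \cdots\ L_n],\qquad Y=F^{-1}/\|F^{-1}\|_{\mathrm F}.$$
Then $VV^\top=I$ and $\|Y\|_{\mathrm F}=1$, so all entries lie in $[-1,1]$.

The pivots and multipliers of the elimination are ratios of minors. Hence the square of every entry of $V$ and $Y$ is a rational function of degree at most $n^C$. After removal of at most $n^C$ points, $\Theta$ splits into at most $n^C$ intervals on which every entry is monotone.

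By continuity of the score, we may assume that the points $\theta_j$ avoid the removed points. With subscript $j$ denoting evaluation at $\theta_j$,
$$\sum_j\eta_j\le n^C,\qquad\eta_j:=\|V_j-V_{j-1}\|_{\mathrm F}+\|Y_j-Y_{j-1}\|_{\mathrm F}. \tag{20}$$

### B. Variation of the optimal value

For $s\in\mathbb R^n$ and $S=\operatorname{diag}(s)$, define
$$\varphi(t,s)=\log\min_{p\in\Delta}\operatorname{tr}\big(e^SW(e^Tp)^{-1}\big)-\log\operatorname{tr}W(\mathbf 1)^{-1}.$$
By (4), the minimizer at $s=t$ is $p^{\mathrm A}(A(\theta)^{[t]})$.

For $p>0$, least squares shows that the first trace is the minimum of $\sum_i\|Z_ie^{S/2}\|_{\mathrm F}^2/(e^{t_i}p_i)$ subject to $\sum_iL_iZ_i=I$. Minimizing over $p$ by the Cauchy–Schwarz inequality gives the Elfving-type formula [17], [18]
$$e^{\varphi(t,s)/2}=\min\Big\{\sum_ie^{-t_i/2}\|Z_ie^{S/2}\|_{\mathrm F}:VZ=Y\Big\},$$
where $Z$ stacks the blocks $Z_i$.

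If $Z$ is feasible at $\theta_{j-1}$, then $Z+V_j^\top(Y_j-V_jZ)$ is feasible at $\theta_j$. The correction has Frobenius norm at most $\eta_j\|Z\|_{\mathrm F}$, since $\|Z\|_{\mathrm F}\ge1$. Exchanging the two points as well, we obtain
$$|\varphi_j(t,s)-\varphi_{j-1}(t,s)|\le2\sqrt n\,e^{\|t\|_\infty+\|s\|_\infty}\eta_j. \tag{21}$$

### C. Recovery of the score

Let $\psi_j(t)=\varphi_j(t,t)$. By homogeneity, up to a constant,
$$\varphi_j(t,s)=\min_{u\in\Delta}\Big\{\log\sum_ie^{s_i}(W(u)^{-1})_{ii}+\log\sum_ie^{-t_i}u_i\Big\}. \tag{22}$$
Each logarithm has Hessian between $0$ and $I$. Hence $\psi_j-\|t\|_2^2$ is concave.

Let $p_j(t)$ be the AECS of $A(\theta_j)^{[t]}$, and let $R$ be the inverse of its optimal Gramian. Let $\rho_j(t)\in\Delta$ have entries $R_{ii}/\operatorname{tr}R$. Differentiating the bracket in (22) at the optimal $u$ gives
$$\nabla\psi_j=\rho_j-p_j\quad\text{almost everywhere}. \tag{23}$$

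We first bound the increments of $\rho_j$. For every $h\in\mathbb R^n$,
$$\rho_j^\top h\le\varphi_j(t,t+h)-\varphi_j(t,t)\le\rho_j^\top h+\tfrac12\|h\|_2^2. \tag{24}$$
The upper bound follows from (22). For the lower bound, let $W'$ be the Gramian of $A(\theta_j)^{[t]}$ at any admissible allocation. First-order optimality gives $\operatorname{tr}(RW'R)\le\operatorname{tr}R$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_ie^{h_i/2}R_{ii}\Big)^2\le\operatorname{tr}\big(e^{\operatorname{diag}(h)}W'^{-1}\big)\operatorname{tr}R,$$
and Jensen's inequality gives the lower bound.

Apply (24) at $j$ and $j-1$ with $h=\rho_j-\rho_{j-1}$. Since $\|h\|_\infty\le1$, (21) yields
$$\|\rho_j-\rho_{j-1}\|_2^2\le C\sqrt n\,e^{2\|t\|_\infty}\eta_j. \tag{25}$$

We next bound the increments of $\nabla\psi_j$. The distribution $\mu_j=2n-\operatorname{div}\nabla\psi_j$ is a nonnegative measure, and $\|\nabla\psi_j\|_1\le2$. Let $g$ be the density of $t$ and $\tilde g=e^{2\|t\|_\infty}g$. For $\sigma\le1$, integration by parts gives
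$$\int\tilde g\,d\mu_j=\int\big(2n\tilde g+\nabla\tilde g^\top\nabla\psi_j\big)\,dt\le\int\Big(2n+4+\frac{2\|t\|_\infty}{\sigma^2}\Big)\tilde g\,dt\le\frac{n^C}\sigma .$$
For $f=\psi_j-\psi_{j-1}$, a second integration by parts and (21) give
$$\mathbb E\|\nabla f\|_2^2=\int fg\,d(\mu_j-\mu_{j-1})+\sigma^{-2}\,\mathbb E[f\,t^\top\nabla f]\le\frac{n^C\eta_j}\sigma. \tag{26}$$
Both integrations are justified by cutoff and mollification, since the gradients of the $\psi_j$ are bounded and the weights have Gaussian decay.

Equations (23), (25) and (26) give $\mathbb E\|p_j-p_{j-1}\|_2^2\le n^C\eta_j/\sigma$. Summing over $j$ and using (20) completes the proof. ∎

## References

[1] R. Yamada and K. Sato, "Robustness of controllability scores for stable linear network systems," arXiv:2611.13645, 2026.

[2] K. Sato and S. Terasaki, "Controllability scores for selecting control nodes of large-scale network systems," *IEEE Trans. Autom. Control*, vol. 69, 2024.

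[3] S. Segarra and A. Ribeiro, "Stability and continuity of centrality measures in weighted graphs," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[4] K. Sato, "Relationship between controllability scoring and optimal experimental design," arXiv:2602.11921, 2026.

[5] K. G. Murty, "Computational complexity of parametric linear programming," *Math. Program.*, vol. 19, 1980.

[6] D. Goldfarb, "On the complexity of the simplex method," in *Advances in Optimization and Numerical Analysis*, 1994, pp. 25–38.

[7] B. Gärtner, M. Jaggi, and C. Maria, "An exponential lower bound on the complexity of regularization paths," *J. Comput. Geom.*, vol. 3, pp. 168–195, 2012.

[8] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," in *Proc. ICML*, 2012.

[9] Y. Disser and M. Skutella, "The simplex algorithm is NP-mighty," arXiv:1311.5935, 2013.

[10] M. Telgarsky, "Benefits of depth in neural networks," in *Proc. COLT*, 2016.

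[11] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

[12] Y. Li and Y. Singer, "The well tempered Lasso," arXiv:1806.03190, 2018.

[13] S. Huiberts, Y. T. Lee, and X. Zhang, "Upper and lower bounds on the smoothed complexity of the simplex method," in *Proc. STOC*, 2023.

[14] E. Bach and S. Huiberts, "Optimal smoothed analysis of the simplex method," arXiv:2504.04197, 2025.

[15] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge Univ. Press, 1997.

[16] L. A. Santaló, *Integral Geometry and Geometric Probability*. Addison-Wesley, 1976.

[17] G. Elfving, "Optimum allocation in linear regression theory," *Ann. Math. Statist.*, vol. 23, 1952.

[18] G. Sagnol, "Computing optimal designs of multiresponse experiments reduces to second-order cone programming," *J. Statist. Plann. Inference*, vol. 141, 2011.
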